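# Adaptive Task Sampling with Missing Tasks: From Nash Bargaining to Worst-Task Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive task sampling in multi-task reinforcement learning (RL) directs data to the tasks with the largest return gaps, and estimates those gaps from the same data. In DRATS (Corrado et al., 2026), a task that is missing from the batch receives a return estimate of zero. We ask what the algorithm then optimizes. With $k$ tasks, $B$ trajectories per batch, small step size and weak regularization, it guarantees exactly a $B/(B+k-1)$ fraction of the optimal worst-task return, whichever low-regret learner is used. If the learner also moves slowly and returns are bounded away from zero, the returns converge to a unique point. For $B=1$ this point is the Nash bargaining solution. For every $B$ it is $k/(B+k-1)$-proportionally fair, and no algorithm can improve one of the two guarantees without weakening the other. Yet for $B\ge2$ and $k\ge3$, no objective function describes the limit. With nonconcave returns, training can take a policy that nearly solves every task to one that nearly fails every task.

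## 1 Introduction

A multi-task RL agent must decide how to divide its interactions among tasks. Corrado et al. (2026) propose Distributionally Robust Adaptive Task Sampling (DRATS), which moves the task distribution by mirror ascent toward tasks with large return gaps. They prove that, with a low-regret learner, DRATS approaches the optimal worst-task gap. Their analysis assumes that the sampler sees every gap in every round.

In practice, the sampler sees only the tasks it draws. The same paper reports (Appendix F.2) that the return estimate of a missing task defaults to zero. This makes the task distribution swing, and the authors find that a smaller step size damps the swings.

The default also introduces a *bias*, which no step size removes. A rarely sampled task looks worse than it is, so the sampling probabilities enter the scores that determine them. In this work, we identify the outcome of this feedback. The biased sampler gives up some worst-task return, and in exchange obtains the strongest possible guarantee of proportional fairness. The batch size sets the balance. We make three contributions:

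1. We show that the worst-task guarantee of DRATS with the zero default is exactly $B/(B+k-1)$. Both the guarantee and the matching upper bound hold for every low-regret learner.
2. We prove that slowly moving low-regret learners converge to a unique equilibrium. Its guarantees lie on the optimal frontier between worst-task return and proportional fairness.
3. We prove that for $B\ge2$ and $k\ge3$ this equilibrium maximizes no fixed function of the returns. We also construct a policy class on which DRATS unlearns all tasks at once.

## 2 Related Work

**Distributionally Robust Optimization.** Group DRO minimizes the largest of several losses (Sagawa et al., 2020). When only some groups are observed, existing algorithms correct for the missing ones by importance weighting (Soma et al., 2022). Bai et al. (2025) obtain error $O(\sqrt{k\log k/(BT)})$ in this way after $T$ rounds with $B\le k$ groups each. These results and the theorem of Corrado et al. (2026) concern exact or corrected scores. We characterize the uncorrected sampler, which has a different limit.

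**Implicit Objectives.** Several works identify the objective that an RL estimator or sampler actually follows. Xiong et al. (2025) observe that sampling a prompt until it succeeds allocates data inversely to its pass rate, as the log objective requires. Tajwar et al. (2026) show that an estimator which returns zero on groups without a success follows a truncated log objective indexed by the group size. Inverse-proportional allocation also appears in reward–penalty automata (Narendra and Thathachar, 1989). These are the closest antecedents of our case $B=1$. For larger batches, we show that there is no objective to identify.

**Bargaining and Fairness.** The Nash (1950) solution maximizes the product of utilities and is proportionally fair (Kelly et al., 1998). Navon et al. (2022) apply it to task gradients, and Han et al. (2026) interpret robust objectives as bargaining solutions. The standard interpolation between Nash and max-min is $\alpha$-fairness (Mo and Walrand, 2000). Unlike the family we find, it loses every proportional-fairness guarantee as soon as it moves from Nash toward max-min (Section 4.2).

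**Revealed Preference.** A choice rule can be pairwise consistent without maximizing any utility (Gale, 1960), including in bargaining (Peters and Wakker, 1991). We borrow two ideas from this literature. Pairwise consistency can be checked through a quadratic form (Kihlstrom et al., 1976), and non-integrability produces preference cycles (Hurwicz and Richter, 1979). We prove that DRATS has both properties.

## 3 Preliminaries: Task Sampling with Missing Tasks

There are $k\ge2$ tasks and a policy class indexed by $\theta\in\Theta$. Trajectory returns lie in $[0,1]$, and every reference return is $1$. We write $J(\theta)\in[0,1]^k$ for the vector of expected returns, so the gap of task $i$ is $1-J_i(\theta)$. Let $\mathcal X$ be the closed convex hull of $\{J(\theta):\theta\in\Theta\}$, and assume $v^*:=\max_{x\in\mathcal X}\min_i x_i>0$.

DRATS starts from the uniform task distribution $q_1$. In round $t$, the learner chooses $\theta_t$ using $q_t$ and the past, and we set $J_t=J(\theta_t)$. The sampler draws $B$ tasks independently from $q_t$ and collects one trajectory for each draw. Let $\widehat J_{t,i}$ be the mean return observed on task $i$, **or zero if task $i$ was not drawn**. The DRATS update is

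$$q_{t+1,i}\ \propto\ q_{t,i}^{\,1-\alpha/\eta}\exp(-\alpha\widehat J_{t,i}),\tag{1}$$

with step size $\alpha\in(0,1]$ and inverse temperature $\eta\ge2$. As in the original convergence analysis, we impose no minimum sampling probability.

Write $\mathbb E_t$ for expectation given everything before batch $t$, and $\operatorname{avg}[X_t]=\frac1T\sum_{t=1}^T\mathbb E X_t$. Norms are Euclidean unless marked. The default gives

$$\mathbb E_t\widehat J_{t,i}=s(q_{t,i})J_{t,i},\qquad s(q):=1-(1-q)^B.\tag{2}$$

**Definition 3.1.** The learner has *average regret at most $R\ge0$* if $\operatorname{avg}\langle q_t,J(\theta)-J_t\rangle\le R$ for every fixed $\theta$. It is *$\beta$-stable* if $\|J_{t+1}-J_t\|\le\beta$ always.

By linearity, the regret bound extends to all comparators in $\mathcal X$. The assumption of Corrado et al. (2026) gives $R=C/\sqrt T$. For concave Lipschitz returns on a compact convex $\Theta$, projected gradient ascent with bounded unbiased gradients and step size $\beta$ is $O(\beta)$-stable and has $R=O(\beta+1/(\beta T))$.

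We evaluate a return vector $x$ by its *worst-task ratio* and its *proportional-fairness ratio*:

$$\mathrm{WT}(x)=\frac{\min_i x_i}{v^*},\qquad \mathrm{PF}(x)=\Big(\max_{y\in\mathcal X}\frac1k\sum_{i}\frac{y_i}{x_i}\Big)^{-1},$$

with $\mathrm{PF}(x)=0$ if some $x_i=0$. Thus no alternative multiplies the returns by more than $1/\mathrm{PF}(x)$ on average. For $x\in\mathcal X$, the condition $\mathrm{PF}(x)=1$ is the first-order condition for maximizing $\sum_i\log x_i$, so it characterizes the Nash solution.

## 4 What DRATS Optimizes

In this section, we first identify the equilibrium of Eq. 1. We then give guarantees for the stochastic algorithm, prove that it reaches the equilibrium, and show that no objective function explains it.

### 4.1 Task Sampling as a Bargaining Problem

Fix positive returns $x$ and ignore regularization. By Eq. 2, the expected scores of all tasks agree when the task distribution $p$ satisfies

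$$s(p_i)\,x_i=\lambda\quad\text{for all }i,\qquad \sum_ip_i=1.\tag{3}$$

This system has a unique solution $(p(x),\lambda(x))$, which is smooth in $x$ (Appendix A). For $B=1$, it is $p_i\propto1/x_i$.

We call $J^\star\in\mathcal X$ an *equilibrium* if it maximizes $\langle p(J^\star),\cdot\rangle$ over $\mathcal X$. At such a point, neither the sampler nor the learner has a reason to move. Our main tool is a quantitative form of the weak axiom of revealed preference.

**Lemma 4.1 (Pairwise Consistency).** *For each $\ell\in(0,1)$ there is $\nu=\nu(B,k,\ell)>0$ such that, for all $x,y\in[\ell,1]^k$,*

$$\langle p(x),y-x\rangle\le0\quad\Longrightarrow\quad\langle p(y),x-y\rangle\ge\nu\|x-y\|^2 .$$

**Theorem 4.2 (Equilibrium of DRATS).** *Suppose $\mathcal X\subseteq[\ell,1]^k$ with $\ell>0$. There is exactly one equilibrium $J^\star$, and*

$$\mathrm{WT}(J^\star)\ge\frac{B}{B+k-1},\qquad \mathrm{PF}(J^\star)\ge\frac{k}{B+k-1}.\tag{4}$$

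*In particular, $J^\star$ is the Nash bargaining solution when $B=1$.*

*Proof.* Both results are proved in Appendix A. ∎

### 4.2 Exact Guarantees for Low-Regret Learners

The constants in Eq. 4 govern DRATS even when the learner does not converge. Let $\bar J=\operatorname{avg}[J_t]$ be the time-averaged return. Define the *logged return* $\widetilde J_i=\operatorname{avg}[\widehat J_{t,i}]/\operatorname{avg}[s(q_{t,i})]$. It is the expected return of task $i$ in a uniformly random round, given that the task appears in that round's batch. Put $L=\log(k(1+2B\eta))$.

**Theorem 4.3 (Finite-Time Guarantee).** *Suppose the learner has average regret at most $R$, and*

$$\xi:=\frac1{v^*}\left[R+\frac\alpha4+\frac{B+k-1}{B}\,L\Big(\frac1\eta+\frac1{\alpha T}\Big)\right]<1 .$$

*Then*

$$\min\{\mathrm{WT}(\bar J),\mathrm{WT}(\widetilde J)\}\ge\frac{(1-\xi)B}{B+k-1},\qquad \mathrm{PF}(\widetilde J)\ge\frac{(1-\xi)k}{B+k-1}.$$

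*Proof.* Given in Appendix B. ∎

With the parameter choices of Corrado et al. (2026), $\xi$ vanishes as $T\to\infty$ and then $\eta\to\infty$.

One family of instances shows that the constants are exact. There are two actions, and a policy shared by all tasks takes the first with probability $\theta\in[0,1]$. In task 1, the first action earns reward 1 with probability $\kappa\in(0,1]$. In every other task, the second action earns reward 1. All other rewards are zero, so

$$J(\theta)=(\kappa\theta,\,1-\theta,\dots,1-\theta).\tag{5}$$

**Theorem 4.4 (Tightness).** *On instance (5):*

*(a) Every $x\in\mathcal X$ satisfies $\mathrm{WT}(x)+\frac{k-1}{k}\mathrm{PF}(x)\le1+\kappa$.*

*(b) For every learner with average regret at most $R$, DRATS satisfies*

$$\mathrm{WT}(\bar J)\le(1+\kappa)^2\,\frac{B+\zeta}{B+k-1},\qquad \zeta=2\alpha B+\frac{2kR}\kappa+\frac2{\alpha T}+\frac6\eta .$$

*Proof.* Given in Appendix C. ∎

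Taking $\kappa$ small in (b) shows that no low-regret learner can repair the bias. At $\kappa=1$, each task can individually attain its reference, and the limiting ratio is still $O(B/k)$.

The two guarantees in Eq. 4 satisfy

$$\frac{B}{B+k-1}+\frac{k-1}{k}\cdot\frac{k}{B+k-1}=1 .$$

By (a) with $\kappa\to0$, no rule that outputs a policy or a mixture of policies can raise one guarantee while keeping the other. One could reach this frontier by computing the Nash and max-min solutions separately and mixing them. DRATS reaches it without computing either.

The $\alpha$-fair objectives do not. Maximizing $-\sum_i x_i^{1-a}$ on (5) with $a>1$ gives $(1-\theta)/\theta=((k-1)\kappa^{a-1})^{1/a}$, so $\mathrm{PF}\to0$ as $\kappa\to0$.

### 4.3 Convergence Analysis

When the learner moves more slowly than the sampler, the returns of the iterates themselves approach the equilibrium.

**Theorem 4.5 (Convergence of DRATS with Missing Tasks).** *Suppose $\mathcal X\subseteq[\ell,1]^k$ with $\ell>0$, and the learner is $\beta$-stable with average regret at most $R$. There is a constant $K=K(B,k,\ell)$ such that*

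$$\operatorname{avg}\|J_t-J^\star\|^2\le K\Big(R+\alpha+\frac1\eta+\frac1{\alpha T}+\frac{\beta L}{\alpha}\Big).$$

*Proof.* Given in Appendix D. ∎

For gradient ascent on concave returns, the choices $\beta=T^{-2/3}$ and $\alpha=1/\eta=T^{-1/3}$ give $O(T^{-1/3}\log T)$. The limit depends only on $B$ and $\mathcal X$. In particular, it is the same for every initialization and every parameterization.

### 4.4 Convergence Without an Objective

Theorem 4.5 might suggest that DRATS maximizes some function lying between the product and the minimum of the returns. No such function exists.

**Theorem 4.6 (No Objective, and Unlearning).** *Let $B\ge2$ and $k\ge3$.*

*(a) There is no function $W:(0,1]^k\to\mathbb R$ whose unique maximizer on every segment $\mathcal X\subset(0,1]^k$ is the equilibrium of $\mathcal X$.*

*(b) For each $\epsilon\in(0,\frac12)$, there are $k$ one-step tasks and a smooth policy class with $\Theta=[0,1]$ such that $J_i(0)\ge1-\epsilon$ for all $i$, and the following holds. Run projected REINFORCE from $\theta_1=0$ with step size $T^{-2/3}$, and DRATS with $\alpha=1/\eta=T^{-1/3}$. Then $\lim_{T\to\infty}\bar J_i\le\epsilon$ for all $i$.*

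*Proof.* Given in Appendix E. ∎

The returns in (b) are nonconcave, and the learner does not have low regret. Nonconcavity alone does not explain the collapse. Gradient flow under uniform weights, the weights $p_i\propto1/J_i$, or the softmax of exact gaps increases the mean, the product, or a soft minimum of the returns, respectively. None of these flows can make every task worse.

## 5 Example

Take instance (5) with $\kappa=1$, $k=50$ and $\theta\in[0.01,0.99]$. One task conflicts with the other 49, and $v^*=\frac12$. An interior equilibrium requires $p_1=\frac12$ and $p_i=\frac1{98}$ for $i>1$. Eq. 3 then gives $J^\star_1=s(\frac1{98})/(s(\frac1{98})+s(\frac12))$.

| Batch size $B$ | 1 | 10 | 50 | 200 | 1000 |
|---|---|---|---|---|---|
| Worst-task return $J_1^\star$ | 0.020 | 0.089 | 0.286 | 0.466 | 0.500 |
| Lower bound from Eq. 4 | 0.010 | 0.085 | 0.253 | 0.402 | 0.477 |
| $\mathrm{PF}(J^\star)$ | 1.000 | 0.930 | 0.728 | 0.545 | 0.510 |

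Even with $B=k$, DRATS forgoes over 40% of the optimal worst-task return, however long it trains.

## 6 Limitations

Our bounds are informative for small $\alpha$ and large $\eta$, which is the regime of the original convergence theorem. We assume fixed references, a fixed number of trajectories per batch, and no probability floor. A floor $\varepsilon$ bounds the bias in Eq. 2 by $e^{-B\varepsilon}$. The MetaWorld experiments of Corrado et al. (2026) have $B\varepsilon=5$, so the bias there is below 1%. Our results matter most when tasks are numerous relative to the batch.

Without stability, we prove proportional fairness only for logged returns, which average over different rounds for different tasks. The constant in Theorem 4.5 is not explicit. The collapse in Theorem 4.6 uses a constructed policy class and may be very slow.

## 7 Conclusion

We studied adaptive task sampling when missing tasks are scored as zero. This default makes the batch size a fairness parameter. A batch of one yields Nash bargaining, large batches approach worst-task optimality, and every size in between attains an optimal pair of guarantees. With three or more tasks, the intermediate solutions are unique and reachable by learning, although no objective function selects them.

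## References

- H. Bai, D. Yu, S. Li, H. Luo, L. Zhang. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.
- N. E. Corrado, W. Huang, J. P. Hanna. Distributionally robust multi-task reinforcement learning via adaptive task sampling. arXiv:2605.14350, 2026.
- D. Gale. A note on revealed preference. *Economica*, 1960.
- J. Han, M. Banerjee, Y. Sun. Maximin relative improvement: Fair learning as a bargaining problem. arXiv:2602.04155, 2026.
- L. Hurwicz, M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 1979.
- F. Kelly, A. Maulloo, D. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. *J. Operational Research Society*, 1998.
- R. Kihlstrom, A. Mas-Colell, H. Sonnenschein. The demand theory of the weak axiom of revealed preference. *Econometrica*, 1976.
- J. Mo, J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Networking*, 2000.
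- K. Narendra, M. Thathachar. *Learning Automata: An Introduction*. Prentice Hall, 1989.
- J. Nash. The bargaining problem. *Econometrica*, 1950.
- A. Navon et al. Multi-task learning as a bargaining game. *ICML*, 2022.
- H. Peters, P. Wakker. Independence of irrelevant alternatives and revealed group preferences. *Econometrica*, 1991.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- T. Soma, K. Gatmiry, S. Gupta, S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
- F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.
- W. Xiong et al. Reinforce-Ada: An adaptive sampling framework under non-linear RL objectives. arXiv:2510.04996, 2025.

## Appendix A: Derivation of the Equilibrium

In this appendix, we prove Lemma 4.1 and Theorem 4.2. We begin with three bounds for $q\in[0,1]$:

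$$q\le s(q)\le Bq,\qquad s(q)\ge Bq(1-q)^{(B-1)/2},\qquad Bq\le s(q)\big(1+(B-1)q\big).\tag{6}$$

The first two follow from $s(q)=q\sum_{j=0}^{B-1}(1-q)^j$, using AM–GM for the second. The third is the Cauchy–Schwarz inequality $(\mathbb EN)^2\le\Pr(N>0)\,\mathbb EN^2$ for $N\sim\mathrm{Bin}(B,q)$.

**Solving Eq. 3.** The function $\lambda\mapsto\sum_i s^{-1}(\lambda/x_i)$ is continuous on $[0,\min_ix_i]$. It starts at $0$ and ends above $1$, and it is smooth with positive derivative in the interior. Hence it equals $1$ at exactly one point. There every $p_i\in(0,1)$, and the implicit function theorem gives smoothness in $x$.

**Proof of Lemma 4.1.**

**Step 1: a local inequality.** We claim that

$$u\ne0,\quad\langle p(x),u\rangle=0\quad\Longrightarrow\quad\langle Dp(x)u,u\rangle<0.\tag{7}$$

Let $z=Dp(x)u$ and $\dot\lambda=D\lambda(x)u$, so that $\sum_iz_i=0$. Abbreviate

$$s_i=s(p_i),\quad m_i=p_i/s_i,\quad a_i=(1-p_i)^{(B-1)/2},\quad s_i'=s'(p_i)=Ba_i^2,$$

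and set $v_i=s_i'z_i/s_i$ and $w_i=v_i/a_i$.

Differentiating $x_i=\lambda/s_i$ gives $u_i=(\dot\lambda-\lambda v_i)/s_i$. The condition $\langle p,u\rangle=0$ therefore says $\dot\lambda=\lambda\bar v$, where $\bar v=\sum_im_iv_i/\sum_im_i$. Since $\sum_iz_i=0$ and $(1-s_i)/s_i'=(1-p_i)/B$,

$$\sum_i\frac{z_i}{s_i}=\sum_i\frac{z_i}{s_i}(1-s_i)=\frac1B\sum_i(1-p_i)v_i .$$

It follows that

$$-\frac B\lambda\langle z,u\rangle=B\sum_i\frac{z_i}{s_i}(v_i-\bar v)=\|w\|^2-\bar v\sum_i(1-p_i)a_iw_i .$$

By Eq. 6, $m_ia_i\le1/B\le m_i$. Hence $|\bar v|\le\|w\|_1/k\le\|w\|/\sqrt k$. Also, $\sum_i(1-p_i)^2a_i^2\le\sum_i(1-p_i)=k-1$. By Cauchy–Schwarz,

$$-\frac B\lambda\langle z,u\rangle\ge\Big(1-\sqrt{\tfrac{k-1}{k}}\Big)\|w\|^2 .$$

If $w=0$, then $v=0$ and $\dot\lambda=0$, so $u=0$. This proves Eq. 7.

**Step 2: integrating along a segment.** Consider the compact set of pairs $x\in[\ell,1]^k$, $\|u\|=1$. By Eq. 7, it is covered by the increasing open sets on which $\langle Dp(x)u,u\rangle<n|\langle p(x),u\rangle|$, for $n=1,2,\dots$. One of these sets therefore covers it, and for that $n$ there is $\nu_0>0$ with

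$$\langle Dp(x)u,u\rangle\le-\nu_0+n|\langle p(x),u\rangle|$$

throughout.

Now take $x\neq y$ as in the lemma. Put $d=\|y-x\|\le\sqrt k$, $u=(y-x)/d$ and $f(r)=\langle p(x+ru),u\rangle$. Then $f(0)\le0$, and $f'<0$ wherever $f=0$, so $f\le0$ on $[0,d]$. Consequently $f'\le-\nu_0-nf$, which gives $(e^{nr}f)'\le-\nu_0$. Therefore

$$\langle p(y),x-y\rangle=-d\,f(d)\ge\nu_0e^{-n\sqrt k}d^2 .\qquad∎$$

**Proof of Theorem 4.2.** The equilibria are the fixed points of $x\mapsto\mathrm{Proj}_{\mathcal X}(x+p(x))$, so one exists by Brouwer's theorem. If $x$ and $y$ are both equilibria, Lemma 4.1 gives $0\ge\langle p(y),x-y\rangle\ge\nu\|x-y\|^2$, so $x=y$.

Let $p=p(J^\star)$, $\lambda=\lambda(J^\star)$ and $h=\langle p,J^\star\rangle=\max_{y\in\mathcal X}\langle p,y\rangle\ge v^*$. By Eq. 6,

$$Bh=\lambda\sum_i\frac{Bp_i}{s(p_i)}\le\lambda(B+k-1).$$

Thus $J_i^\star\ge\lambda\ge Bv^*/(B+k-1)$. Moreover, for every $y\in\mathcal X$,

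$$\sum_i\frac{y_i}{J_i^\star}=\frac1\lambda\sum_is(p_i)y_i\le\frac{Bh}\lambda\le B+k-1.\qquad∎$$

## Appendix B: Finite-Time Analysis

Let $\gamma=\alpha/\eta\le\frac12$. Let $Z_t=\sum_jq_{t,j}^{1-\gamma}e^{-\alpha\widehat J_{t,j}}$ be the normalizer in Eq. 1, and put $c_t=-\frac1\alpha\log Z_t$. Taking logarithms in Eq. 1 gives

$$\widehat J_{t,i}=c_t+\frac1\eta\log\frac1{q_{t,i}}+\frac1\alpha\log\frac{q_{t,i}}{q_{t+1,i}}.\tag{8}$$

**Lemma B.1 (Sampler Bounds).** *For every learner and all $t,i$,*

$$\langle q_t,\widehat J_t\rangle\le c_t+\frac{\log k}\eta+\frac\alpha4,\qquad \mathbb E\log\frac1{q_{t,i}}\le L.$$

*Proof.* Hölder's inequality and then Hoeffding's lemma give

$$\log Z_t\le\gamma\log k+(1-\gamma)\log\sum_jq_{t,j}e^{-\alpha\widehat J_{t,j}/(1-\gamma)}\le\gamma\log k-\alpha\langle q_t,\widehat J_t\rangle+\frac{\alpha^2}{8(1-\gamma)} .$$

This proves the first bound.

For the second, note that $Z_t\le k^\gamma$. Also, $\mathbb E_te^{\alpha\widehat J_{t,i}}\le1+2\alpha\mathbb E_t\widehat J_{t,i}\le1+2\alpha Bq_{t,i}$. Weighted AM–GM and $(kq_{t,i})^\gamma\le k$ then give

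$$\mathbb E_t\frac1{q_{t+1,i}}\le k^\gamma q_{t,i}^{\gamma-1}(1+2\alpha Bq_{t,i})\le\frac{1-\gamma}{q_{t,i}}+\gamma k(1+2B\eta).$$

Since $1/q_{1,i}=k$, induction yields $\mathbb E[1/q_{t,i}]\le k(1+2B\eta)$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 4.3.**

**Step 1: the sampler equalizes scores.** Put

$$A=\operatorname{avg}[c_t]-\frac{\log k}{\alpha T},\qquad\delta=L\Big(\frac1\eta+\frac1{\alpha T}\Big).$$

Average Eq. 8 over $t$. Its last term telescopes, and Lemma B.1 gives

$$A\le\operatorname{avg}[\widehat J_{t,i}]\le A+\delta\quad\text{for all }i,\qquad\operatorname{avg}\langle q_t,\widehat J_t\rangle\le A+\delta+\frac\alpha4 .\tag{9}$$

**Step 2: the learner forces large scores.** Let $\bar q=\operatorname{avg}[q_t]$ and $h=\max_{y\in\mathcal X}\langle\bar q,y\rangle\ge v^*$. The last bound in Eq. 6, together with Eq. 2, gives

$$B\langle q_t,J_t\rangle\le\mathbb E_t\Big[\sum_i\widehat J_{t,i}+(B-1)\langle q_t,\widehat J_t\rangle\Big].$$

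Averaging and applying the regret bound and Eq. 9, we obtain

$$B(h-R)\le(B+k-1)(A+\delta)+B\alpha/4 .$$

Rearranging and using $h\ge v^*$,

$$A\ge\frac{B(h-\xi v^*)}{B+k-1}\ge\frac{(1-\xi)Bh}{B+k-1}>0 .$$

**Step 3: combining the bounds.** Since $s\le1$, both $\bar J_i$ and $\widetilde J_i$ are at least $\operatorname{avg}[\widehat J_{t,i}]\ge A$. This gives the worst-task bounds. Since $\operatorname{avg}[s(q_{t,i})]\le B\bar q_i$, every $y\in\mathcal X$ satisfies

$$\sum_i\frac{y_i}{\widetilde J_i}\le\frac{B\langle\bar q,y\rangle}{A}\le\frac{B+k-1}{1-\xi}.\qquad∎$$

## Appendix C: Tightness

**Proof of Theorem 4.4.** On instance (5), $\mathcal X=\{J(\theta):\theta\in[0,1]\}$ and $v^*=\kappa/(1+\kappa)$. Hence $\mathrm{WT}(J(\theta))\le(1+\kappa)\theta$. Comparing with $y=J(0)$ gives $\mathrm{PF}(J(\theta))\le\frac k{k-1}(1-\theta)$. This proves (a).

For (b), let $\bar\theta=\operatorname{avg}[\theta_t]$, $z_t=1-q_{t,1}$ and $\phi(z)=(1-z)^2/z$.

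**Step 1: the sampler.** Fix $i>1$ and let $u_t=q_{t,1}/q_{t,i}$. By Eq. 1,

$$u_{t+1}=u_t^{1-\gamma}e^{\alpha(\widehat J_{t,i}-\widehat J_{t,1})}.$$

Weighted AM–GM gives $u_t^{1-\gamma}\le u_t+\gamma$. For $a,b\in[0,1]$, bounding each exponential by its chord gives

$$e^{\alpha a}e^{-\alpha b}\le1+(e^\alpha-1)a-(1-e^{-\alpha})b .$$

Since $\mathbb E_t\widehat J_{t,i}\le Bq_{t,i}(1-\theta_t)$ and $\mathbb E_t\widehat J_{t,1}\ge q_{t,1}\kappa\theta_t$,

$$\mathbb E_tu_{t+1}\le u_t+(e^\alpha-1)B(1-\theta_t)-(1-e^{-\alpha})\kappa\theta_t\frac{q_{t,1}^2}{q_{t,i}}+e\gamma .$$

Average over $t$, using $u_1=1$ and $u_{T+1}\ge0$, and divide by $1-e^{-\alpha}\ge\alpha/2$. Then average over $i>1$, using $\frac1{k-1}\sum_{i>1}1/q_{t,i}\ge(k-1)/z_t$. Since $e^\alpha\le1+2\alpha$,

$$(k-1)\,\kappa\operatorname{avg}[\theta_t\phi(z_t)]\le B(1-\bar\theta)+2\alpha B+\frac2{\alpha T}+\frac6\eta.\tag{10}$$

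**Step 2: the learner.** Let $z_0=\kappa/(1+\kappa)$. The regret bound against $\theta=0$ reads

$$(1+\kappa)\operatorname{avg}[\theta_t(z_t-z_0)]\le R .$$

The function $\phi$ is convex, with $\phi(z_0)=\frac1{\kappa(1+\kappa)}$ and $-z_0^{-2}\le\phi'(z_0)\le0$. Its tangent line at $z_0$ therefore gives

$$\kappa\operatorname{avg}[\theta_t\phi(z_t)]\ge\frac{\bar\theta}{1+\kappa}-\frac{2R}\kappa .\tag{11}$$

**Step 3: combining the bounds.** Eqs. 10 and 11 yield $\bar\theta\,(B+\frac{k-1}{1+\kappa})\le B+\zeta$. Hence

$$\mathrm{WT}(\bar J)\le(1+\kappa)\bar\theta\le(1+\kappa)^2\frac{B+\zeta}{B+k-1}.\qquad∎$$

## Appendix D: Convergence Analysis

We first show that the sampler tracks $p_t:=p(J_t)$. This requires no regret assumption. Below, $K$ denotes constants that depend only on $B,k,\ell$.

**Lemma D.1 (Tracking).** *If $J_t\in[\ell,1]^k$ for all $t$ and the learner is $\beta$-stable, then*

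$$\operatorname{avg}\|q_t-p_t\|^2\le K\Big(\alpha+\frac1\eta+\frac1{\alpha T}+\frac{\beta L}\alpha\Big).$$

*Proof.* On $[\ell,1]^k$, the map $p$ is Lipschitz and its coordinates are at least some $p_{\min}>0$. By Eq. 8 and Lemma B.1,

$$\begin{aligned}\mathrm{KL}(p_t\|q_{t+1})-\mathrm{KL}(p_t\|q_t)&\le\alpha\big(\langle p_t,\widehat J_t\rangle-c_t\big)\\&\le-\alpha\langle q_t-p_t,\widehat J_t\rangle+\alpha\Big(\frac{\log k}\eta+\frac\alpha4\Big).\end{aligned}$$

Because $s$ is concave, its difference quotient between $p_{t,i}$ and $q_{t,i}$ is at least the one between $p_{t,i}$ and $1$. The latter equals $(1-p_{t,i})^{B-1}\ge p_{\min}^{B-1}$. Since $s(p_{t,i})J_{t,i}$ does not depend on $i$,

$$\mathbb E_t\langle q_t-p_t,\widehat J_t\rangle=\sum_i(q_{t,i}-p_{t,i})\big(s(q_{t,i})-s(p_{t,i})\big)J_{t,i}\ge\ell\,p_{\min}^{B-1}\|q_t-p_t\|^2 .$$

Finally, stability gives $\|p_{t+1}-p_t\|\le K\beta$, so

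$$\mathbb E\big[\mathrm{KL}(p_{t+1}\|q_{t+1})-\mathrm{KL}(p_t\|q_{t+1})\big]\le K\beta\Big(1+\sum_i\mathbb E\log\frac1{q_{t+1,i}}\Big)\le K\beta(1+kL).$$

Combine these three bounds and sum over $t$. The divergences telescope, with $\mathrm{KL}(p_1\|q_1)\le\log k$. Dividing by $\alpha T$ and using $L\ge1$ proves the lemma. ∎

**Proof of Theorem 4.5.** The equilibrium satisfies $\langle p(J^\star),J_t-J^\star\rangle\le0$. Lemma 4.1 therefore gives $\langle p_t,J^\star-J_t\rangle\ge\nu\|J_t-J^\star\|^2$. By Young's inequality,

$$\langle q_t,J^\star-J_t\rangle\ge\frac\nu2\|J_t-J^\star\|^2-\frac1{2\nu}\|q_t-p_t\|^2 .$$

The average of the left side is at most $R$. Lemma D.1 bounds the average of the last term. ∎

## Appendix E: Construction of the Unlearning Path

**Proof of Theorem 4.6.** We construct a path of return vectors on which every small step raises the weighted return, while the whole path lowers every return.

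**Step 1: a form that is not closed.** Let $m(a)=a/s(a)$. On the open simplex, define

$$M(q)=\sum_im(q_i),\qquad\omega=\frac1{M(q)}\sum_i\frac{q_is'(q_i)}{s(q_i)^2}\,dq_i .$$

Take a smooth curve $q(r)$ in the open simplex and a smooth function $\lambda(r)>0$. Set $x_i(r)=\lambda(r)/s(q_i(r))$. Then $p(x(r))=q(r)$, and differentiation gives

$$\langle p(x),\dot x\rangle=\lambda M\big(\dot\lambda/\lambda-\omega(\dot q)\big).\tag{12}$$

Since $as'(a)/s(a)^2=1/s(a)-m'(a)$, we have $d\omega=-M^{-2}\,dM\wedge\sum_idq_i/s(q_i)$. Evaluated on the tangent vectors $e_1-e_2$ and $e_3-e_2$, the form $-M^2d\omega$ equals

$$\big(m'(q_1)-m'(q_2)\big)\Big(\frac1{s(q_3)}-\frac1{s(q_2)}\Big)-\big(m'(q_3)-m'(q_2)\big)\Big(\frac1{s(q_1)}-\frac1{s(q_2)}\Big).\tag{13}$$

The function $m(a)=1/\sum_{j<B}(1-a)^j$ is smooth on $[0,1]$. For $B\ge2$, it has $m'(0)=\frac{B-1}{2B}$ and $m'(1)=1$. Hence $m'(a)\ne m'(1-a)$ for some $a\in(0,1)$.

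As $q\to(a,1-a,0,\dots,0)$, the first product in Eq. 13 diverges and the second stays bounded. So Eq. 13 is not identically zero. Being real analytic, it is nonzero on a dense subset of the open simplex.

**Step 2: a descending spiral.** Choose a point of this subset close to the uniform distribution. Let $q(r)$ traverse a small circle around it, with period 1, in the plane spanned by the two tangent vectors. By Stokes' theorem, a suitable orientation gives $\int_0^1\omega(\dot q)\,dr=-2\sigma$ for some $\sigma>0$. Define

$$\lambda(r)=\lambda_0\exp\Big(\sigma r+\int_0^r\omega(\dot q)\Big).$$

Periodicity and Eq. 12 give

$$x(r+1)=e^{-\sigma}x(r),\qquad\langle p(x),\dot x\rangle=\sigma\lambda M>0 .$$

If the circle is small enough and close enough to uniform, all the numbers $x_i(r)$ with $r\in[0,1]$ are within a factor $1-\epsilon$ of the largest. Choose $\lambda_0$ so that the largest is $1$.

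Take an integer $N$ with $e^{-N\sigma}\le\epsilon$, and let $J(\theta)=x(N\theta)$ for $\theta\in[0,1]$. For some $\ell,b>0$, we then have

$$J(\theta)\in[\ell,1]^k,\quad J_i(0)\ge1-\epsilon,\quad J_i(1)\le\epsilon,\quad\langle p(J(\theta)),J'(\theta)\rangle\ge b.\tag{14}$$

**Step 3: no objective.** Let $x^j=J(j/n)$ for $0\le j\le n$. For large $n$, Eq. 14 and uniform continuity give $\langle p(x^{j+1}),x^{j+1}-x^j\rangle>0$ for all $j<n$. So $x^{j+1}$ differs from $x^j$ and is the equilibrium of the segment joining them. A function $W$ as in (a) would satisfy $W(x^0)<\dots<W(x^n)$.

But $x^0$ exceeds $x^n$ in every coordinate, so $x^0$ is the equilibrium of the segment joining these two points. This forces $W(x^0)>W(x^n)$, a contradiction. Part (a) follows.

**Step 4: the algorithm follows the spiral.** Give each task two actions with rewards $1$ and $0$. Let the policy choose the rewarded action in task $i$ with probability $J_i(\theta)$. In this step, $K$ denotes constants that depend only on this instance.

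The batch-averaged REINFORCE gradient $G_t$ is bounded by $\max_{i,\theta}|J_i'(\theta)|/\ell$. By Eq. 14,

$$\mathbb E_tG_t=\langle q_t,J'(\theta_t)\rangle\ge b-K\|q_t-p_t\| .$$

With step size $\beta=T^{-2/3}$, the learner is $K\beta$-stable. Lemma D.1 therefore gives $\operatorname{avg}\|q_t-p_t\|\to0$. Since projection onto $[0,1]$ is nonexpansive,

$$(1-\theta_{t+1})^2\le(1-\theta_t)^2-2\beta(1-\theta_t)G_t+K\beta^2 .$$

Taking expectations and summing over $t$ yields

$$b\operatorname{avg}[1-\theta_t]\le\frac1{2\beta T}+K\beta+K\operatorname{avg}\|q_t-p_t\|\longrightarrow0 .$$

As $J$ is Lipschitz, $\bar J\to J(1)$. Every coordinate of $J(1)$ is at most $\epsilon$, which proves (b). ∎
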